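# Minimax Estimation of Credit Risk Curves by Conditional Generative Models on and beyond the Boundary of the Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile-regression-based generative metamodeling (QRGMM) is used in supply chain finance to estimate credit risk as a function of the loan level. Zhang, Hong and Yan (2025) proved that the estimated risk curve is uniformly consistent. We strengthen their theorem to a finite-sample bound that holds at any target covariate, includes the tails, and assumes no density. We then study minimax rates for bounded sales with bounded densities. Lipschitz losses, such as the expected loss, have rate $n^{-1/2}$ at every target. Losses with a jump, such as the default probability, have rate $n^{-1/4}$ outside the covariate support. QRGMM attains both rates. At a boundary point with geometric exponent $\gamma$, the rate for losses with a jump is $n^{-1/\min(1+\gamma,4)}$, sharp up to constants except for logarithmic gaps at $\gamma=1$ and $\gamma=3$. For $1<\gamma<3$, QRGMM is polynomially suboptimal, and we construct a generative model that is optimal.

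## 1. Introduction

A lender who finances an online seller against future sales needs to know how risk changes with the size of the loan. The applicant is often untypical of the lender's historical data. A new store with no reviews and no advertising sits at a corner of the covariate region, and an unusually priced product may lie outside it. A useful guarantee should quantify the error for such applicants too.

Hong et al. (2023) introduced QRGMM, which generates observations by interpolating fitted regression quantiles. Zhang, Hong and Yan (2025), hereafter ZHY, applied it to a family of risk curves $r_3(l)$ indexed by the loan level $l$. Their main result, Theorem 1, states that $\sup_l|\hat r_3(l)-r_3(l)|\to0$ at each given covariate. It assumes a linear quantile model with densities bounded above and away from zero on compact ranges of quantile levels, and it gives no rate. Their Proposition 1 gives the rate $O_{\mathbb P}(n^{-1/2})+O(m^{-1})$, where $m$ is the grid size, for the distribution function on a central range.

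Related theory does not give the worst-case error at a prescribed target. Chernozhukov et al. (2010) and Chao et al. (2017) derive limit laws for distribution estimators built from regression quantiles, under regularity conditions on the densities. Chernozhukov (2005) treats extreme levels under tail restrictions. Schmidt-Hieber and Zamolodtchikov (2024) and Chai et al. (2026) obtain optimal nonparametric rates for conditional generative models, with the loss averaged over the covariate distribution. Rates that depend on the geometry of a boundary are known in density estimation (Bertin and Klutchnikoff, 2026). We know of no such result for the linear quantile model.

This paper makes three contributions.

- We prove a finite-sample bound for the whole QRGMM risk curve (Theorem 1). It implies the theorem of ZHY without their density assumptions.
- We determine the minimax exponent outside the covariate support and at boundary points, including all boundary points of polytopes and of smooth, positively curved bodies (Theorem 2). The geometry matters only when the loss has a jump.
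- We show that QRGMM can be improved, and we construct a better estimator. At a corner of a square, the worst-case error for the default probability falls from $n^{-1/4}$ to the optimal $n^{-1/3}$. On the boundary of a disc it falls to the optimal $n^{-2/5}$.

Section 2 sets up the problem and Section 3 analyzes QRGMM. Section 4 states the minimax rates, Section 5 constructs the new estimator, and Section 6 concludes. The lower bounds are proved in the appendices.

## 2. Risk Curves and the Generative Model

### 2.1 Functional Risk Formulation

Let $Y(x)$ be the sales at covariate $x\in\mathbb R^p$, and let $x_0$ be the target. The risk curve of ZHY is
$$r_3(l)=\mathbb E\,\varphi_l(Y(x_0)),\qquad \varphi_l(y)=g_l(y^+)\,\mathbb I\{y<a(l)\},\qquad l\in[0,\bar l].$$
The positive part only serves to define the loss at negative generated values. We use a weaker form of their Assumption 4.

**Assumption 1.** We have $0\le a(l)\le\bar a<\infty$, each $g_l$ is $K$-Lipschitz on $[0,\bar a]$, and $J=\sup_l|g_l(a(l))|<\infty$.

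The default probability has $J=1$. The expected loss and the expected squared loss have $J=0$. In general,
$$\varphi_l(y)=g_l(a(l))\,\mathbb I\{y<a(l)\}+\psi_l(y),\qquad \psi_l(y)=g_l(y^+\wedge a(l))-g_l(a(l)),\tag{1}$$
where $\psi_l$ is $K$-Lipschitz and has total variation at most $K\bar a$.

### 2.2 The QRGMM Algorithm

Given data $(x_i,y_i)_{i=1}^n$ and an integer $m\ge2$, put $\tau_j=j/m$. Let $\hat\beta(\tau)$ be any minimizer of $\sum_i\rho_\tau(y_i-x_i^\top b)$, where $\rho_\tau(s)=s(\tau-\mathbb I\{s\le0\})$. Let $\hat Q$ interpolate the values $x_0^\top\hat\beta(\tau_j)$, $1\le j<m$, linearly, and extend it by constants to $(0,1)$. QRGMM generates $\hat Q(U)$ with $U$ uniform. Like ZHY, we ignore Monte Carlo error and study
$$\hat r_3(l)=\int_0^1\varphi_l(\hat Q(u))\,du.$$

## 3. Finite-Sample Analysis of Risk Curve Estimation via QRGMM

**Model assumption.** In this section the design is fixed.

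**Assumption 2.** The $y_i$ are independent, with $y_i$ distributed as $Y(x_i)$. The matrix $\Sigma_n=n^{-1}\sum_{i=1}^nx_ix_i^\top$ is invertible. For $x\in\{x_0,\dots,x_n\}$, the left-continuous quantile function of $Y(x)$ is $Q(\tau|x)=x^\top\beta(\tau)$, $0<\tau<1$.

We may therefore write $y_i=Q(U_i|x_i)$ with independent uniform $U_i$. Atoms are allowed.

**Notation.** Put $\underline u=u\wedge(1-u)$, $\|b\|_n=(b^\top\Sigma_nb)^{1/2}$ and $\nu_n=(x_0^\top\Sigma_n^{-1}x_0)^{1/2}$. The symbol $|\cdot|$ denotes Euclidean norm or Lebesgue measure. Let $\sigma$ be the variation measure of $\beta$ in the norm $\|\cdot\|_n$. It is finite on compact subintervals of $(0,1)$, because $\beta$ is a linear function of $p$ monotone functions.

Let $V\subset\mathbb R^n$ be the column space of the design matrix. Let $h_n$ be the least $h$ such that
$$\sum_iv_i^2\,\mathbb I\{v_i^2\le h\}\ge\tfrac12\quad\text{for every unit vector }v\in V,$$
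and set $\varepsilon_n=\sqrt{ph_n}$. Note that $h_n$ is at most the largest leverage $\max_{i\ge1} x_i^\top\Sigma_n^{-1}x_i/n$.

### 3.1 A Bound for Regression Quantiles

The following lemma replaces the lower bound on the density. Define
$$Z(s)=\sup\Big\{\Big|\sum_iv_i^+(\mathbb I\{U_i\le u\}-u)\Big|:\ v\in V,\ |v|\le1,\ u\in(0,1),\ \underline u\le s\Big\}.$$

**Lemma 1.** *Under Assumption 2:*

(a) $\mathbb EZ(s)\le16\sqrt{ps}$.

(b) *If $0<\epsilon<\underline\tau$ and $\epsilon\ge24\sqrt{h_n}\,Z(2\underline\tau)$, then*
$$\|\hat\beta(\tau)-\beta(\tau)\|_n\le5\,\|\beta(\tau+\epsilon)-\beta(\tau-\epsilon)\|_n .$$

*Proof.* (a) Consider $u\le s$ and symmetrize with random signs $\xi_i$. Given the $U_i$, the supremum over $u$ is a maximum of partial sums, so Lévy's inequality applies. The contraction principle then removes the positive parts. Each of these three steps costs a factor 2 (Ledoux and Talagrand, 1991, Lemma 6.3, Proposition 2.3 and Theorem 4.12). What remains is the expected length of the projection of $(\xi_i\mathbb I\{U_i\le s\})_i$ onto $V$, which is at most $\sqrt{ps}$. The range $1-u\le s$ is symmetric.

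(b) Write $Z=Z(2\underline\tau)$ and $v_i=x_i^\top(\hat\beta(\tau)-\beta(\tau))$. Put
$$w_i'=Q(\tau+\epsilon|x_i)-Q(\tau|x_i),\qquad w_i''=Q(\tau|x_i)-Q(\tau-\epsilon|x_i),\qquad w=w'+w''.$$
All these vectors lie in $V$, and $w',w''\ge0$. We use the identity $\rho_\tau(e-t)-\rho_\tau(e)=\int_0^t(\mathbb I\{e\le s\}-\tau)\,ds$ of Knight (1998). It shows that replacing $\beta(\tau)$ by $\hat\beta(\tau)$ changes the $i$th loss by at least
$$v_i(\mathbb I\{U_i\le\tau\}-\tau)+(v_i-w_i')^+\mathbb I\{\tau<U_i\le\tau+\epsilon\}+(-v_i-w_i'')^+\mathbb I\{\tau-\epsilon<U_i\le\tau\}.$$
The total change is nonpositive. With $S=\sum_i(|v_i|-w_i)^+$, the definition of $Z$ therefore gives
$$\epsilon S\le Z(6|v|+4|w|),\qquad\text{so}\qquad \sqrt{h_n}\,S\le|v|/4+|w|/6.$$
By the definition of $h_n$,
$$\tfrac12|v|^2\le\sum_iv_i^2\,\mathbb I\{|v_i|\le\sqrt{h_n}|v|\}\le|v||w|+\sqrt{h_n}\,|v|S .$$
Together these give $|v|\le14|w|/3$. ∎

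### 3.2 Error Bound for Estimators of Risk Measures

Let $\omega(\eta)=\sup_y\Pr\{y\le Y(x_0)\le y+\eta\}$.

**Theorem 1.** *Under Assumptions 1 and 2, take any $\alpha\in[1/m,1/2]$ and put*
$$W=\nu_n\int_{[\alpha/2,\,1-\alpha/2]}\Big(\varepsilon_n\sqrt{\underline u}+\frac1m\Big)\,\sigma(du).$$
*Then, with an absolute constant $C$,*
$$\mathbb E\sup_l|\hat r_3(l)-r_3(l)|\le C\Big[(J+K\bar a)(\alpha+\varepsilon_n)+KW+J\inf_{\eta>0}\Big\{\omega(\eta)+\frac W\eta\Big\}\Big].$$

*Proof.* Define $Q_m$ like $\hat Q$, but from the true values $Q(\tau_j|x_0)$. If $\Pr\{Y(x_0)\le y\}\in[\tau_j,\tau_{j+1})$, then $\Pr\{Q_m(U)\le y\}\in[\tau_j,\tau_{j+1}]$. If the first probability is 1, so is the second. Hence the two laws are within $1/m$ in Kolmogorov distance.

Put $\epsilon_j=24\sqrt{h_n}Z(2\underline\tau_j)$, which is positive almost surely. Call $j$ *usable* if $\underline\tau_j\ge\alpha$ and $\epsilon_j\le\underline\tau_j/2$. Let $\mathcal U$ be the set of $u$ at which the interpolation involves only usable indices. Each index affects an interval of length $2/m$. Lemma 1(a) and Markov's inequality give
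$$\mathbb E|\mathcal U^c|\le4\alpha+\frac Cm\sum_{j=1}^{m-1}\frac{\varepsilon_n}{\sqrt{\underline\tau_j}}\le C(\alpha+\varepsilon_n).$$
By Lemma 1(b),
$$D:=\int_{\mathcal U}|\hat Q-Q_m|\,du\le\frac{10\nu_n}m\sum_{j\text{ usable}}\sigma([\tau_j-\epsilon_j,\tau_j+\epsilon_j]).$$
If $u$ belongs to the $j$th interval, then $\underline u\ge\underline\tau_j/2\ge\alpha/2$, and so $|\tau_j-u|\le24\sqrt{h_n}Z(4\underline u)$. Thus $u$ belongs to at most $1+48m\sqrt{h_n}Z(4\underline u)$ intervals. Fubini's theorem and Lemma 1(a) yield $\mathbb ED\le CW$.

Uniformly in $l$, the term $\psi_l$ in (1) contributes an error of at most $K\bar a(1/m+|\mathcal U^c|)+KD$.

For the other term, suppose that $\mathbb I\{\hat Q(u)<a\}\ne\mathbb I\{Q_m(u)<a\}$. Then $u\notin\mathcal U$, or $u\in\mathcal U$ and $|\hat Q(u)-Q_m(u)|>\eta$, or $|Q_m(u)-a|\le\eta$. This term therefore contributes at most $J\{|\mathcal U^c|+D/\eta+2\omega(\eta)+3/m\}$. Take expectations and optimize over $\eta$. ∎

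The integral in $W$ is a regression analogue of the functional that governs the Wasserstein error of an empirical measure on the line (Bobkov and Ledoux, 2019). The last step is the standard passage from Wasserstein to Kolmogorov distance. The parameter $\alpha$ enters only the bound, not the algorithm.

### 3.3 Consistency and the Choice of $m$

**Corollary 1.** *Under Assumptions 1 and 2, let $p$ and $\beta$ be fixed, let $\Sigma_n$ converge to a positive definite matrix, and let $\max_{i\le n}|x_i|=o(\sqrt n)$. If $J=0$, or if $Y(x_0)$ has no atoms, then $\mathbb E\sup_l|\hat r_3(l)-r_3(l)|\to0$ as $n,m\to\infty$.*

*Proof.* For fixed $\alpha$, both $\varepsilon_n$ and $W$ tend to zero. Without atoms, $\omega(\eta)\to0$ as $\eta\to0$. Apply Theorem 1 and let $\alpha\to0$. ∎

This contains Theorem 1 of ZHY. Their density bounds, their common-support condition and their condition on the density-weighted Gram matrix are not needed.

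Suppose in addition that $h_n=O(1/n)$, and take $\alpha=1/m$. For bounded $\beta$, the choice $m\ge\sqrt n$ gives $W=O(n^{-1/2})$. If only $\int\sqrt{\underline u}\,|d\beta(u)|<\infty$, as for lognormal errors, then $m\ge n$ gives the same bound, since $1/m\le\sqrt{2\underline u/m}$ on the range of integration.

## 4. Minimax Rates and the Position of the Target

From now on the design is random.

**Assumption 3.** The covariates are independent copies of $X\in\mathcal X=\{1\}\times\Omega$, where $\Omega\subset\mathbb R^d$ is compact and convex with nonempty interior. Their density is bounded above and away from zero on $\mathcal X$. The target lies in $\{1\}\times\mathbb R^d$.

Fix $L>1$. Let $\mathcal B$ be the class of curves $\beta$ such that, for every $x\in\mathcal X\cup\{x_0\}$, the function $x^\top\beta(\cdot)$ is the quantile function of a law on $[0,1]$ with density at most $L$. The responses are $y_i=x_i^\top\beta(U_i)$, with the $U_i$ independent of the design. Define
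$$R_n^{\min}=\inf_{\tilde r}\sup_{\beta\in\mathcal B}\mathbb E\sup_l|\tilde r(l)-r_3(l)|,\qquad R_n^{\rm QR}=\sup_{\beta\in\mathcal B}\mathbb E\sup_l|\hat r_3(l)-r_3(l)|,$$
where the infimum is over all estimators. Constants may now depend on the design law, $x_0$, $L$ and the losses, but not on $n$, $m$ or $\beta$. Rates are stated for large $n$.

Fix an interior point $\bar x$ of $\mathcal X$. For $x_0\in\mathcal X$, put
$$\bar x_t=(1-t)x_0+t\bar x,\qquad M_t=\mathcal X\cap(2\bar x_t-\mathcal X).$$
The set $M_t$ is the Macbeath region at $\bar x_t$ (see Bárány and Larman, 1988). A boundary point $x_0$ has *exponent* $\gamma\ge1$ if both of the following conditions hold.

- **(G1)** $\operatorname{vol}(M_t)\ge ct^\gamma$ for $0<t\le1/2$.
- **(G2)** Some affine function $z$ satisfies $z(x_0)=0$, $z\ge0$ on $\mathcal X$, and $\Pr\{z(X)\le t\}\le Ct^\gamma$ for all $t>0$.

Points outside $\mathcal X$ satisfy (G2) for every $\gamma$, by strict separation. We give them the exponent $\infty$.

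**Remark 1.** A point in the relative interior of a face of codimension $k$ of a polytope has $\gamma=k$. Indeed, $M_t$ contains a box with sides of order 1 along the face and of order $t$ across it, and we may take for $z$ the sum of the slacks of the active constraints. Where the boundary is $C^2$ with positive Gauss curvature, comparison with two tangent balls gives $\gamma=(d+1)/2$.

We say that the loss *has a jump* if $g_{l_0}(y_0)\ne0$ for some $l_0$ with $y_0=a(l_0)\in(0,1)$.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $m\ge\sqrt n$.*

(a) *If $J=0$ and some $\varphi_l$ is nonconstant on $[0,1]$, then $R_n^{\min}\asymp R_n^{\rm QR}\asymp n^{-1/2}$ at every target.*

(b) *If the loss has a jump and $x_0$ has exponent $\gamma$, then the following bounds hold.*

| Exponent | Minimax risk |
|---|---|
| $\gamma=1$ | $n^{-1/2}\lesssim R_n^{\min}\lesssim n^{-1/2}(\log n)^{d+1}$ |
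| $1<\gamma<3$ | $R_n^{\min}\asymp n^{-1/(1+\gamma)}$ |
| $\gamma=3$ | $n^{-1/4}(\log n)^{-1/2}\lesssim R_n^{\min}\lesssim n^{-1/4}$ |
| $3<\gamma\le\infty$ | $R_n^{\min}\asymp n^{-1/4}$ |

(c) *If the loss has a jump and $\gamma>1$, then $R_n^{\rm QR}\asymp n^{-1/4}$.*

The proof combines Theorem 1 with three propositions, all under Assumptions 1 and 3. They are proved in Appendix A, Appendix B and Section 5, respectively.

**Proposition 1.** *If some $\varphi_l$ is not almost everywhere constant on $[0,1]$, then $R_n^{\min}\gtrsim n^{-1/2}$. If the loss has a jump and (G2) holds, then the lower bounds in the table hold.*

**Proposition 2.** *If the loss has a jump, (G2) holds with $\gamma>1$, and $m\ge\sqrt n$, then $R_n^{\rm QR}\gtrsim n^{-1/4}$.*

**Proposition 3.** *Let $x_0\in\mathcal X$ satisfy (G1). Put $\delta_n=n^{-1/(1+\gamma)}$ if $\gamma>1$, and $\delta_n=n^{-1/2}(\log n)^{d+1}$ if $\gamma=1$. There is an estimated distribution function $\tilde F$, depending only on the data, $\mathcal X$, $x_0$, $\gamma$ and $L$, such that*
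$$\sup_{\beta\in\mathcal B}\mathbb E\sup_y|\tilde F(y)-F_\beta(y|x_0)|\le C\delta_n,$$
*where $F_\beta(\cdot|x)$ is the distribution function of $Y(x)$ under $\beta$.*

*Proof of Theorem 2.* By Hoeffding's inequality, the smallest eigenvalue of $\Sigma_n$ exceeds a positive constant outside an event of exponentially small probability. On the exceptional event, the error is still at most $J+K\bar a$. Off it, $h_n\le C/n$ and $\nu_n\le C$.

Also $\sigma((0,1))\le C$, since $\beta$ is a fixed linear function of $p$ monotone functions with values in $[0,1]$. Theorem 1 with $\alpha=1/m$ and $\omega(\eta)\le L\eta$ now gives
$$R_n^{\rm QR}\le C(n^{-1/2}+Jn^{-1/4}).\tag{2}$$
By (1), the error of $\int\varphi_l\,d\tilde F$ is at most $J+K\bar a$ times the Kolmogorov error of $\tilde F$. So (2) and Proposition 3 give all the upper bounds. Propositions 1 and 2 give the lower bounds. ∎

**Remark 2.** Theorem 2 does not contradict Proposition 1 of ZHY, which concerns one fixed model. The models in Appendix A have smooth positive densities on the common support $[0,1]$, and each satisfies the distributional assumptions of ZHY. They change with $n$, and the lower bound on their densities tends to zero.

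## 5. A Generative Model That Attains the Boundary Rate

Counting residual signs in half-spaces, as in regression depth (Rousseeuw and Hubert, 1999), locates a quantile hyperplane at points well inside the design. Passing to the boundary is expensive only at levels where the quantile function is steep. Such levels have small total length, so counts restricted to them have small variance. We use this observation at a sequence of scales and select models by the minimum-distance principle (as in Yatracos, 1985).

### 5.1 Construction

Let $\mathcal X^*=\{b:b^\top x\ge0\text{ for all }x\in\mathcal X\}$. For $0<t\le1/2$, define
$$\mathcal C_t=\{x\in\mathcal X:\ b^\top x\le2b^\top x_0+2t\,b^\top\bar x\ \text{ for all }b\in\mathcal X^*\}.$$
These sets are convex, increase with $t$, and contain $x_0$ and $M_t$. If $x\in\mathcal C_t$ and $b\in\mathcal X^*$, then $0\le b^\top x\le4b^\top\bar x_t$. Hence $\bar x_t\pm(x-\bar x_t)/3\in\mathcal X$, which gives
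$$\operatorname{vol}(\mathcal C_t)\le3^d\operatorname{vol}(M_t).\tag{3}$$

**Regions.** Fix an integer $N\ge2$, and put $\delta=2^{-N}$, $u_j=j\delta$ and $t_k=2^{-k}$. Choose $\eta_1,\dots,\eta_N$ with sum $1/(6L)$ and with $\eta_k$ proportional to $2^{-(N-k)(\gamma-1)/(4d)}$. Define
$$G_k=x_0+\Big(1-\sum_{i<k}\eta_i\Big)(\mathcal C_{t_k}-x_0)\qquad(1\le k\le N+1),$$
$$G_k^\circ=G_{k+1}+\eta_kt_k(\bar x-x_0)\qquad(1\le k\le N).$$
Set $G_0=\mathcal X$ and $G_0^\circ=\{\bar x\}$. The sets $G_k$ decrease and contain $x_0$.

A *half-space* means a set $H=\{x:b^\top x>0\}$. For $k\ge1$ and $x\in G_{k+1}$, convexity gives $x+\eta_k(M_{t_k}-x_0)\subset G_k$. This subset is symmetric about $x+\eta_kt_k(\bar x-x_0)$. Therefore every half-space $H$ that meets $G_k^\circ$ satisfies
$$\Pr\{X\in G_k\cap H\}\ge\mu_k:=c\,\eta_k^d\operatorname{vol}(M_{t_k}).\tag{4}$$
For $k=0$ the same holds with a constant $\mu_0>0$. Let $n_k$ be the least number of design points in $G_k\cap H$, over all half-spaces $H$ that meet $G_k^\circ$.

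**Steep levels.** For a candidate $\beta\in\mathcal B$, put $q(u)=\bar x^\top\beta(u)$, extended by 0 for $u\le0$ and by 1 for $u\ge1$. Let $O_0(\beta)=O_1(\beta)=[0,1]$. For $k\ge2$, let $O_k(\beta)$ be the union of the intervals $[u_{j-1},u_{j+1}]$ over those $1\le j\le2^N-2$ for which
$$q(u_{j+2})-q(u_{j-1})>\delta/t_{k-1}.$$
These increments sum to at most 3, so
$$|O_k(\beta)|\le12t_k.\tag{5}$$

**Tests.** Put $U_i^\beta=F_\beta(y_i|x_i)$ and
$$T_k(\beta)=\frac1{n_k}\sup_{H,\ I\subset O_k(\beta)}\Big|\sum_{i:\,x_i\in G_k\cap H}\big(\mathbb I\{U_i^\beta\in I\}-|I|\big)\Big|.$$
Here $H$ ranges over half-spaces, $I$ ranges over intervals, and $T_k=\infty$ if $n_k=0$. We say that $\beta$ *passes test $N$* if $\sum_{k=0}^NT_k(\beta)\le\delta/4$.

**Estimator.** Take the largest $N\le\log_2n$ for which some candidate passes tests $2,\dots,N$. Let $\tilde F(y)$ be the supremum of $F_\beta(y|x_0)$ over those candidates. If there is no such $N$, use the uniform law. Then $\tilde F$ is an $L$-Lipschitz distribution function, and $\tilde F^{-1}(U)$ is the generative model. It is universally measurable, because $\mathcal B$ is compact in $L^1$ and the tests are jointly Borel in the candidate and the data.

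### 5.2 Analysis of the Estimator

**Lemma 2.** *If $\beta,\beta^*\in\mathcal B$ both pass test $N$, then $\sup_y|F_\beta(y|x_0)-F_{\beta^*}(y|x_0)|\le2\delta$.*

*Proof.* Write $Q,q,U_i$ for the objects attached to $\beta$, and add a star for those attached to $\beta^*$. For $0<u<1$, we have $U_i<u$ if and only if $y_i<Q(u|x_i)$. Put $\Delta_k=T_k(\beta)+T_k(\beta^*)$, so that $\sum_k\Delta_k\le\delta/2$. We use the following counting fact.

> (∗) Let $I\subset O_k(\beta)$ and $I^*\subset O_k(\beta^*)$ be intervals with $|I|-|I^*|>\Delta_k$. Suppose that $U_i\in I$ implies $U_i^*\in I^*$ whenever $x_i\in G_k\cap H$. Then $H$ misses $G_k^\circ$.

Indeed, summing the implication gives $(|I|-|I^*|)\,\#\{i:x_i\in G_k\cap H\}\le n_k\Delta_k$. So the count is less than $n_k$.

*Step 1: comparison at $\bar x$.* For $0<u<1-\delta$, apply (∗) with $k=0$, $I=[0,u+\delta)$, $I^*=[0,u)$ and $H=\{x:Q^*(u|x)>Q(u+\delta|x)\}$. This gives $q^*(u)\le q(u+\delta)$, which is trivial for all other $u$. By symmetry, $q(u)\le q^*(u+\delta)$. Consequently, for $1\le j\le2^N-2$,
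$$D_j:=q(u_{j+1})-q^*(u_j)\le\min\{q(u_{j+2})-q(u_{j-1}),\ q^*(u_{j+2})-q^*(u_{j-1})\}.\tag{6}$$

*Step 2: induction over scales.* For $k\ge1$, call $j$ *$k$-good* if $D_j\le\delta/t_k$. No index is called 0-good. Every index is $N$-good, since $D_j\le1$. Put
$$e_0=0,\qquad e_k=e_{k-1}+\Delta_k+3L\eta_k\delta,$$
so that $e_N\le\delta$. We claim that
$$Q^*(u_j|x)\le Q(u_j+e_k|x)\quad\text{for all $k$-good $j$ and all }x\in G_{k+1}.\tag{7}$$
The claim is empty for $k=0$. Assume it for $k-1$. By monotonicity, it suffices to treat an index $j$ that is $k$-good but not $(k-1)$-good.

Let $j_0$ be the largest $(k-1)$-good index below $j$, or 0 if there is none. None of $j_0+1,\dots,j$ is $(k-1)$-good. By (6), $[u_{j_0},u_{j+1}]\subset O_k(\beta)\cap O_k(\beta^*)$. Put $e=e_{k-1}+\Delta_k+L\eta_k\delta$ and
$$I=[u_{j_0}+e_{k-1},\,u_j+e),\qquad I^*=[u_{j_0},u_j),\qquad \ell(x)=Q^*(u_j|x)-Q(u_j+e|x).$$

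Suppose that $x_i\in G_k$, $\ell(x_i)>0$ and $U_i\in I$. Then $y_i<Q(u_j+e|x_i)<Q^*(u_j|x_i)$, so $U_i^*<u_j$. If $j_0>0$, the induction hypothesis gives
$$y_i\ge Q(u_{j_0}+e_{k-1}|x_i)\ge Q^*(u_{j_0}|x_i).$$
Thus $U_i^*\ge u_{j_0}$, which also holds when $j_0=0$. So $U_i^*\in I^*$.

By (∗), the linear function $\ell$ is nonpositive on $G_k^\circ$. Since $-\ell(\bar x)\le D_j\le\delta/t_k$, we obtain
$$\ell(x)\le\eta_kt_k\{\ell(x_0)-\ell(\bar x)\}\le\eta_kt_k\ell(x_0)+\eta_k\delta\qquad(x\in G_{k+1}).$$
Taking $x=x_0$ gives $\ell(x_0)\le\delta$. Hence $\ell\le2\eta_k\delta$ on $G_{k+1}$. The density bound gives $Q(u_j+e_k|x)\ge Q(u_j+e|x)+2\eta_k\delta$, and (7) follows.

*Step 3: conclusion.* At $k=N$, (7) gives $Q^*(u_j|x_0)\le Q(u_{j+1}|x_0)$ for $1\le j\le2^N-2$. Thus $F_\beta(y|x_0)\ge u_{j+1}$ implies $F_{\beta^*}(y|x_0)\ge u_j$. It follows that $F_{\beta^*}(y|x_0)\ge F_\beta(y|x_0)-2\delta$. Exchanging the two curves completes the proof. ∎

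*Proof of Proposition 3.* We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For i.i.d. variables $\xi_i$ and a suitably measurable VC-subgraph class with envelope $F$,
$$\mathbb E\sup_f\Big|\sum_{i=1}^n\{f(\xi_i)-\mathbb Ef(\xi_i)\}\Big|^2\le Cn\,\mathbb EF(\xi_1)^2,\tag{8}$$
where $C$ depends only on the VC index.

Let $\beta$ be the true curve. Then the $U_i^\beta$ are independent uniform variables, independent of the design, and the sets $O_k(\beta)$ are deterministic. Apply (8) to the two classes
$$\mathbb I_{G_k\cap H}(x)\,\mathbb I_I(u)\qquad\text{and}\qquad|I|\,\mathbb I_{G_k\cap H}(x).$$
Corresponding members have equal means. Their envelopes are $\mathbb I_{G_k}\mathbb I_{O_k}$ and $|O_k|\mathbb I_{G_k}$. By (3) and (5), for $k\ge1$ the supremum in $T_k(\beta)$ has second moment at most $Cnt_k\operatorname{vol}(M_{t_k})$.

Put $a_k=\eta_k^{-d}t_k^{(1-\gamma)/2}$ for $k\ge1$, and $a_0=1$. By (4) and (G1),
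$$\mathbb E\big[T_k(\beta)^2;\ n_k\ge n\mu_k/2\big]\le Ca_k^2/n.$$
Applying (8) to the indicators of $G_k\cap H$ also gives
$$\Pr\{n_k<n\mu_k/2\}\le\frac{C\Pr\{X\in G_k\}}{n\mu_k^2}\le\frac{Ca_k^2}{n\delta}.$$
Both bounds hold for $k=0$ as well. By the inequalities of Minkowski and Chebyshev, $\beta$ fails test $N$ with probability at most $C(\sum_ka_k)^2/(n\delta^2)$.

If $\gamma>1$, then $a_k\le C\delta^{(1-\gamma)/2}2^{-(N-k)(\gamma-1)/4}$, so $\sum_ka_k\le C\delta^{(1-\gamma)/2}$. If $\gamma=1$, then $\sum_ka_k\le CN^{d+1}$. In both cases the failure probability is at most $C(2^N\delta_n)^{1+\gamma}$ for $N\le\log_2n$.

If $\beta$ passes tests $2,\dots,N$, then every candidate used in $\tilde F$ passes test $N$. Lemma 2 and a union bound give
$$\Pr\Big\{\sup_y|\tilde F(y)-F_\beta(y|x_0)|>2^{1-N}\Big\}\le C(2^N\delta_n)^{1+\gamma}.$$
The expected error is therefore at most
$$C\delta_n+C\sum_{N\ge2:\,2^{-N}\ge\delta_n}2^{-N}(2^N\delta_n)^{1+\gamma}\le C\delta_n.\qquad∎$$

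## 6. Conclusion

The consistency theorem for QRGMM risk curves has a finite-sample form that needs no density. For bounded sales with bounded densities, QRGMM is rate-optimal for the expected loss at every target, and for the default probability outside the covariate support. At boundary points with $1<\gamma<3$, a different generative model is polynomially more accurate and is optimal.

Two questions remain open. We have not closed the logarithmic gaps at $\gamma=1$ and $\gamma=3$. Also, the estimator of Section 5 searches over the model class, and we do not give an efficient algorithm for it.

## Appendix A. Proof of Proposition 1

We use Le Cam's two-point method (Tsybakov, 2009, Theorem 2.2). If two models have squared Hellinger distance $O(1/n)$ per observation, then $R_n^{\min}$ is at least a constant times the difference between their values of $r_3(l)$.

For the first claim, let the response be independent of $X$, with density either $1$ or $1+n^{-1/2}(\varphi_l-\int_0^1\varphi_l)$ on $[0,1]$. Both models lie in $\mathcal B$ for large $n$. Their squared Hellinger distance is $O(1/n)$, and their values of $r_3(l)$ differ by $n^{-1/2}\operatorname{Var}\varphi_l(U)$. This also settles the case $\gamma=1$.

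**The models.** Let $\gamma>1$. Rescale $z$ so that $z\le(1-1/L)/2$ on $\mathcal X$. Condition (G2) persists when $\gamma$ is decreased, so if $\gamma>3$ we may assume $3<\gamma<4$.

For small $\delta>0$, put $s(\tau)=\{\delta^2+(\tau-y_0)^2\}^{1/2}$. Let $\lambda$ be the probability density on $[0,1]$ proportional to
$$\begin{cases}\delta^\kappa s^{-1-\kappa},&\gamma<3,\\[2pt] \delta s^{-2}+\{s\log(1/\delta)\}^{-1},&\gamma=3,\\[2pt] \delta s^{-2}+s^{-1+\kappa},&\gamma>3.\end{cases}$$
Here $\kappa\in(0,1)$ is fixed so that $(1+\kappa)(\gamma-2)<1$ in the first case and $(1-\kappa)(\gamma-2)>1$ in the third. Each normalizing constant is of order 1. Since $s\ge\delta$, $|s'|\le1$ and $|s''|\le1/s$, we have
$$\lambda\le C/s,\qquad|\lambda'|\le C\lambda/s,\qquad|\lambda''|\le C\lambda/s^2,\qquad\lambda(y_0)\ge c/\delta.\tag{9}$$

Fix a smooth function $\chi$ with values in $[0,1]$, compact support in $(0,1)$, and $\chi(y_0)=1$. Put $\zeta=\eta\delta^2\lambda\chi$. By (9),
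$$|\zeta|\le C\eta s,\qquad|\zeta'|\le C\eta\delta^2\lambda/s\le C\eta,\qquad|\zeta''|\le C\eta\delta^2\lambda/s^2.\tag{10}$$
Fix $\eta\in(0,1)$ so small that $|\zeta'|\le(1-1/L)/2$. For $0\le\theta\le1$, define
$$Q_\theta(\tau|x)=(1-z(x))\tau+z(x)\int_0^\tau\lambda(u)\,du+\theta\zeta(\tau).$$
This is linear in $x$, because $x$ includes an intercept. It maps $[0,1]$ onto itself, and its derivative in $\tau$ satisfies
$$Q_\theta'=1-z+z\lambda+\theta\zeta'\ge(1+z\lambda)/L.$$
So every $Q_\theta$ defines a model in $\mathcal B$.

**Separation.** At the target, $Q_\theta(\tau|x_0)=\tau+\theta\zeta(\tau)$. We have $\zeta(y_0)\ge c\delta$ and $Q_1'(\cdot|x_0)\le3/2$. Hence $\Pr\{Y(x_0)<y_0\}$ changes by at least $c\delta$ between $\theta=0$ and $\theta=1$. The mean of $\psi_{l_0}$ changes by at most $K\int\zeta\le K\delta^2$. By (1), the two values of $r_3(l_0)$ differ by at least $c\delta$ for small $\delta$.

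**Information.** Fix $x$, and let $F_\theta$ and $f_\theta$ be the conditional distribution function and density. Put $\phi=\zeta/Q_\theta'$. Differentiating $Q_\theta(F_\theta(y))=y$ gives $\partial_\theta F_\theta=-\phi(F_\theta)$, and then $\partial_\theta\log f_\theta=-\phi'(F_\theta)$. The conditional Fisher information is therefore $\int_0^1\phi'(\tau)^2\,d\tau$. Direct differentiation gives
$$\phi'=\frac{\zeta'(1-z+\theta\zeta')-\theta\zeta\zeta''+z(\zeta'\lambda-\zeta\lambda')}{(Q_\theta')^2}.$$
The choice of $\zeta$ produces the cancellation $\zeta'\lambda-\zeta\lambda'=\eta\delta^2\lambda^2\chi'$. With (9) and (10), this yields
$$|\phi'|\le\frac{C\delta^2\lambda}{s(1+z\lambda)^2}.$$
Since $\gamma<4$, condition (G2) gives
$$\mathbb E(1+z(X)\lambda)^{-4}=\int_0^\infty4(1+t)^{-5}\Pr\{z(X)\le t/\lambda\}\,dt\le C\lambda^{-\gamma}.$$

By the Cauchy–Schwarz inequality, $\int(\sqrt{f_1}-\sqrt{f_0})^2$ is at most one quarter of the Fisher information integrated over $\theta$. Averaging over $X$ bounds the squared Hellinger distance by
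$$C\delta^4\int_0^1\lambda^{2-\gamma}s^{-2}\,d\tau .$$
It remains to estimate this integral and choose $\delta$.

- If $\gamma<3$, substitute $\tau-y_0=\delta v$. The integral is at most
$$C\delta^{\gamma-3}\int_{\mathbb R}(1+v^2)^{\{(1+\kappa)(\gamma-2)-2\}/2}\,dv\le C\delta^{\gamma-3}.$$
Take $\delta=n^{-1/(1+\gamma)}$.
- If $\gamma=3$, the integral is at most $C\log(1/\delta)\int_0^1 s^{-1}\,d\tau\le C\log^2(1/\delta)$. Take $\delta=(n\log^2n)^{-1/4}$.
- If $\gamma>3$, the integral is at most $C\int_0^1 s^{(1-\kappa)(\gamma-2)-2}\,d\tau\le C$. Take $\delta=n^{-1/4}$.

In each case the squared Hellinger distance is $O(1/n)$, so $R_n^{\min}\ge c\delta$. ∎

## Appendix B. Proof of Proposition 2

Scale $z$ as in Appendix A and put $w=n^{-1/4}$. Let $\Lambda$ equal 0 below $y_0-w$ and 1 above $y_0+w$, and let it be linear in between. Consider the model
$$Q(\tau|x)=(1-z(x))\tau+z(x)\Lambda(\tau).$$
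It belongs to $\mathcal B$ for large $n$, and $Y(x_0)$ is uniform. Since $\gamma>1$, the matrix $A=\mathbb E[XX^\top/z(X)]$ is finite. It is also positive definite.

**Levels near $y_0$.** Take any deterministic sequence $\tau=\tau^{(n)}$ with $|\tau-y_0|\le0.9w$. Put
$$e_i=y_i-Q(\tau|x_i),\qquad S_n(\tau)=n^{-1/2}\sum_ix_i(\mathbb I\{U_i\le\tau\}-\tau).$$
For fixed $b\in\mathbb R^p$, Knight's identity gives
$$w\sum_i\{\rho_\tau(e_i-wx_i^\top b)-\rho_\tau(e_i)\}=b^\top S_n(\tau)+w\sum_iB_i,$$
where
$$B_i=\int_0^{wx_i^\top b}(\mathbb I\{e_i\le s\}-\mathbb I\{e_i\le0\})\,ds\ \in\ [0,\,w|x_i^\top b|].$$

Write $z_i=z(x_i)$. Within distance $z_i/20$ of $Q(\tau|x_i)$, the conditional density equals $2w/\{z_i+2w(1-z_i)\}$. Hence, if $z_i\ge20w|x_i^\top b|$,
$$nw\,\mathbb E[B_i\mid x_i]=\frac{(x_i^\top b)^2}{z_i+2w(1-z_i)}.$$
The complementary event has probability $O(w^\gamma)$, and on it the left side is at most $L(x_i^\top b)^2/(2w)$. By dominated convergence, $nw\,\mathbb EB_1\to b^\top Ab$. The variance of $w\sum_iB_i$ is $O(w^2)$.

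The convex objective is therefore $b^\top S_n(\tau)+b^\top Ab+o_{\mathbb P}(1)$ for each $b$, with $S_n(\tau)$ bounded in probability. Under these conditions, the Basic Corollary of Hjort and Pollard (1993) states that its minimizers equal $-\frac12A^{-1}S_n(\tau)+o_{\mathbb P}(1)$. Moreover, $S_n(\tau)-S_n(y_0)$ has second moment $O(w)$. Thus
$$x_0^\top\hat\beta(\tau)=\tau+w\{\Gamma_n+o_{\mathbb P}(1)\},\qquad\Gamma_n=-\tfrac12x_0^\top A^{-1}S_n(y_0),$$
and $\Gamma_n$ has a nondegenerate normal limit.

The sequence of levels was arbitrary. So the expected proportion of grid levels in $[y_0-0.9w,y_0+0.9w]$ at which the remainder exceeds 1 in absolute value tends to zero. On $\{\Gamma_n>2\}$, the fitted values at all other grid levels in this interval exceed $y_0$.

**Higher levels.** On $[y_0+w,1)$, the curve $\beta$ is Lipschitz with a constant independent of $n$. Also $\sqrt{h_n}Z(1)=O_{\mathbb P}(n^{-1/2})$. Apply Lemma 1(b) with $\epsilon=n^{-1/3}$. With probability tending to one,
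$$x_0^\top\hat\beta(\tau_j)\ge\tau_j-Cn^{-1/3}>y_0\qquad\text{for all }\tau_j\in[y_0+1.1w,\ 1-0.1w].$$

**Conclusion.** We have $1/m=o(w)$. Therefore, with probability bounded away from zero,
$$|\{u:\hat Q(u)>y_0\}|\ge1.8w+(1-y_0-1.2w)-o(w)\ge1-y_0+w/2.$$
On this event, QRGMM underestimates $\Pr\{Y(x_0)<y_0\}=y_0$ by at least $w/2$. Applying (2) with $g_l-g_l(a(l))$ in place of $g_l$ shows that the error for $\psi_{l_0}$ is $O_{\mathbb P}(n^{-1/2})$. By (1), $R_n^{\rm QR}\ge cn^{-1/4}$. ∎
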